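\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Exc}{Exc}

\title{Thresholded treatment effect estimates can lose a constant\\ in policy value for every network architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treatments are often assigned according to the sign of an estimated conditional average treatment effect (CATE). A theorem of Frauen et al.\ (2025) states that, for neural networks of fixed architecture, the best approximation of some CATE gives a policy that is not the best in its class. The theorem does not say how much is lost, so the loss might be negligible for large networks. In this paper, we show that it is not. For every architecture with a standard activation, there is a randomized experiment with binary outcomes in which every best CATE approximation loses at least $1/33$ in policy value, \emph{whatever the width, depth, and input dimension}. This constant cannot be raised above $1/8$. Changing the learning objective does not remove the conflict: there is an experiment in which the class contains the perfect policy, yet every network has either regret or excess CATE error above $1/1600$. We also treat prescribed covariate distributions. There, thresholding can lose almost the entire benefit of treatment, and for uniform covariates a constant loss persists over a wide range of deep ReLU architectures.
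\end{abstract}

\section{Introduction}\label{sec:intro}

In medicine, public policy, and marketing, the decision to treat is commonly made in two steps. One first estimates the \emph{conditional average treatment effect (CATE)} and then treats those whose estimate is positive. The estimate typically comes from a two-stage learner such as the DR-learner \cite{Kennedy}, whose final step is a least-squares regression over a model class $\G$.

If $\G$ does not contain the CATE, this \textbf{thresholding} rule need not be the best rule that $\G$ can express. Frauen, Melnychuk, Schweisthal, van der Schaar, and Feuerriegel \cite[Theorem~4.1]{Frauen} formulate this for every class of neural networks with fixed architecture: for some CATE, all best approximations give strictly suboptimal policies. Their statement has no lower bound on the loss. It is compatible with a worst-case loss that vanishes quickly as the network grows. It is also compatible with the existence of a nearly best approximation whose decisions are optimal. In either case, the problem would matter little.

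In this paper, \emph{we rule out both possibilities, with constants that do not depend on the architecture}.

\textbf{Intuition:} \emph{Why does a larger network not help?} Consider a large group that benefits moderately from treatment and a small group that benefits strongly. Between them lies a third group that is harmed. Suppose the groups are interleaved so finely that isolating either beneficial group uses up the network's capacity. Then the best policy treats the large group when treatment is free, and the small group when treatment is costly. Least squares cannot make this switch. A treatment cost only lowers its fit by a constant, so the treated set can only shrink. The difficulty is to exhaust the capacity of an arbitrary architecture, since that capacity is not known precisely. We use Ramsey's theorem to find covariate values on which the capacity is described by a single integer. This integer then cancels from the bound.

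Our \textbf{contributions} are: (i)~We strengthen the strict inequality of \cite{Frauen} to a loss of at least $1/33$ for every architecture, and we show that the best such constant is at most $1/8$. (ii)~We prove an architecture-free trade-off between CATE error and policy value that binds every member of $\G$, even when the perfect policy is available. (iii)~We give quantitative lower bounds when the covariate distribution is fixed in advance.

\section{Related work}\label{sec:rw}

\textbf{CATE estimation vs.\ decision-making.} The mismatch between prediction error and policy value was noted by Qian and Murphy \cite{Qian} and is discussed by Fern\'andez-Lor\'ia and Provost \cite{FL}. For well-specified models, Bonvini et al.\ \cite{Bonvini} give optimality results for thresholding. The closest work is \cite{Frauen}, which states the suboptimality theorem above and proposes the \emph{policy-targeted CATE (PT-CATE)} as a remedy. The PT-CATE minimizes a weighted sum of CATE error and negative policy value. Our proofs do not use their theorem.\footnote{The argument in the version of \cite{Frauen} that we consulted constructs a function whose norm exceeds the supremum of $\|\tau\|_\infty$ over a set containing all positive constants. That supremum is infinite. Theorem~\ref{thm:fixed}(i) supplies an independent proof of their statement.}

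\textbf{Surrogate losses in restricted classes.} For linear predictors, minimizing a convex loss can give very poor classifiers \cite{BenDavid,Long}, even if the optimal classifier is linear \cite{Cheng}. These constructions rely on linearity. Liang et al.\ \cite{Liang} give examples in which global minimizers of the squared loss over neural networks misclassify realizable data. Kitagawa et al.\ \cite{Kitagawa} show that, when only the prediction sets are constrained, hinge losses are the only surrogates that are always consistent. These results do not give a lower bound that holds uniformly over architectures.

\textbf{One score for several thresholds.} Isotonic regression is optimal at all thresholds simultaneously, and Jordan et al.\ \cite{Jordan} show that this is unattainable in unimodal regression. Proposition~\ref{prop:costs} is a quantitative obstruction of the same kind. We also use the standard representation of squared error as an integral of threshold losses \cite{Ehm}. Omnipredictors \cite{Gopalan} compete with a class under many losses at once, but they need not belong to the class.

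\textbf{Proof techniques.} The fact that a class of finite VC dimension alternates boundedly often along an indiscernible sequence is classical in model theory \cite{Simon}. Ramsey's theorem has been used for lower bounds in private learning \cite{Alon}. Lemma~\ref{lem:transfer} is a bounded, quantitative variant of the idea, associated with Stechkin \cite{Stechkin}, that moving a point toward a nearest point of a set makes that nearest point unique. Lemma~\ref{lem:labels} is a standard Rademacher argument.

\textbf{Research gap:} We are not aware of an earlier lower bound on the loss from thresholding that holds for all architectures and does not decay with their size.

\section{Problem setup}\label{sec:setup}

\subsection{Setting}

\textbf{Data:} We observe covariates $X\in\R^d$ with law $P$, a treatment $A\in\{0,1\}$, and an outcome $Y$. Under consistency, overlap, and ignorability, the CATE is $\tau=\mu_1-\mu_0$, where $\mu_a(x)=\E[Y\mid X=x,A=a]$. An \emph{instance} is a pair $(P,\tau)$ with $\tau$ Borel and $|\tau|\le1$. Every instance arises from a randomized experiment with binary outcomes: assign $A$ by a fair coin, and take $\mu_1=(1+\tau)/2$ and $\mu_0=(1-\tau)/2$.

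\textbf{Notation.} We write $\|\cdot\|$ for the $L^2(P)$ norm, $z_+=\max\{z,0\}$, and $Q\pi=\int\pi\,dQ$. The model class $\G$ consists of Borel functions on $\R^d$. Its policies are $\pi_g=\one(g>0)$, and $\Pi_\G=\{\pi_g: g\in\G\}$. The \emph{pseudo-dimension} of $\G$ is the VC dimension of the class of maps $(x,t)\mapsto\one(g(x)>t)$ with $g\in\G$.

\begin{assumption}[Model class]\label{ass:class}
(i)~\emph{Affine output}: $ag+b\in\G$ for all $g\in\G$ and $a,b\in\R$. (ii)~\emph{Thresholds}: $\one(x_1>c)\in\Pi_\G$ for all $c\in\R$. (iii)~\emph{Finite capacity}: $\G$ has pseudo-dimension $D<\infty$.
\end{assumption}

By a \emph{network class} we mean all functions computed by a fixed fully connected architecture with at least one hidden layer, unrestricted weights and biases, and an affine output. The activation may be ReLU, leaky ReLU, sigmoid, tanh, or the step function $\one(v>0)$. Every network class satisfies Assumption~\ref{ass:class} (Appendix~\ref{app:networks}).

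\subsection{Mathematical preliminaries}

\textbf{Regret.} The value of a policy, relative to treating nobody, is $V_\tau(\pi)=\E[\tau(X)\pi(X)]$. The \emph{regret} of $g$ within the class is
\[
\Reg_\tau(g)=\sup_{\pi\in\Pi_\G}V_\tau(\pi)-V_\tau(\pi_g).
\]
An instance is \emph{sign-realizable} if the perfect policy $\pi_\tau=\one(\tau>0)$ agrees $P$-almost surely with a member of $\Pi_\G$. In that case,
\begin{equation}\label{eq:realizable}
\Reg_\tau(g)=\E\bigl[|\tau|\,\one(\pi_g\ne\pi_\tau)\bigr].
\end{equation}

\textbf{Excess CATE error.} With correct nuisance functions, the population second-stage loss of the DR-learner is $\|\tau-g\|^2$ plus a constant. The same holds for the other pseudo-outcome learners in \cite{Frauen}. These learners therefore aim to minimize
\[
\Exc_\tau(g)=\|\tau-g\|^2-\inf_{h\in\G}\|\tau-h\|^2 .
\]
The infimum need not be attained for neural networks. We therefore use a notion of suboptimality that also covers approximate minimizers.

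\begin{definition}\label{def:gap}
An instance has \emph{gap $r>0$ with constant $C<\infty$} if
\[
\Reg_\tau(g)\ \ge\ r-C\Exc_\tau(g)\qquad\text{for all }g\in\G .
\]
\end{definition}

If an instance has gap $r$, then every best approximation has regret at least $r$, and so does every minimizing sequence in the limit. Also $\tau\notin\G$, since $g=\tau$ would violate the inequality. Any positive gap thus implies the conclusion of \cite[Theorem~4.1]{Frauen}.

\subsection{Research questions}

\begin{tcolorbox}[colback=red!5!white,colframe=red!75!black]
\textbf{(1)} \emph{How large can the gap be, and does it vanish as the architecture grows?}
\end{tcolorbox}

A gap concerns functions that nearly minimize the CATE error. A different objective might give up very little accuracy and repair the decisions.

\begin{tcolorbox}[colback=red!5!white,colframe=red!75!black]
\textbf{(2)} \emph{If the architecture is large and expresses the perfect policy, is there always a $g\in\G$ with both small regret and small excess CATE error?}
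\end{tcolorbox}

\section{Quantifying the suboptimality of CATE-based decisions}\label{sec:results}

Sec.~\ref{sec:main} answers both questions. Sec.~\ref{sec:costs} presents the underlying construction and its consequence for finite samples. Sec.~\ref{sec:fixed} treats prescribed covariate distributions.

\subsection{A loss that does not shrink with the architecture}\label{sec:main}

\begin{theorem}[Architecture-free suboptimality]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every class $\G$ satisfying Assumption~\ref{ass:class}.
\begin{enumerate}
\item[(i)] There is an instance with
\[
\Reg_\tau(g)\ \ge\ \frac1{33}-C\Exc_\tau(g)\qquad\text{for all }g\in\G .
\]
\item[(ii)] There is a sign-realizable instance with
\[
\max\{\Reg_\tau(g),\ \Exc_\tau(g)\}\ >\ \frac1{1600}\qquad\text{for all }g\in\G .
\]
\end{enumerate}
In both parts, $P$ is supported in $(0,1)^d$. For a network class with continuous activation, we can take $P$ to have a $C^\infty$ density and $\tau$ to be continuous.
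\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\textbf{Interpretation.} By part~(i), a two-stage learner with unlimited data, exact nuisance functions, and global optimization can lose three percentage points of success probability to another network of the same architecture. This answers~(1). Part~(ii) answers~(2) in the negative. It applies to every member of $\G$, and hence to the PT-CATE for every value of its trade-off parameter. The instances necessarily depend on the architecture, because $\Reg_\tau(g)\le\|\tau-g\|$ and large networks approximate any fixed CATE.

The constant in part~(i) is optimal up to a factor of $33/8$.

\begin{proposition}[Limit on the constant]\label{prop:upper}
Let $\G$ be a network class with step activation and one unit in its last hidden layer. Then the supremum of the gaps of all instances is exactly $1/8$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

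\subsection{Three groups and two treatment costs}\label{sec:costs}

\textbf{Basic idea.} Both parts of Theorem~\ref{thm:main} rest on the next lemma. It gives two groups that the class can isolate separately. A policy that treats both must also treat about half of a third group.

\begin{lemma}[Three groups]\label{lem:groups}
Let $\G$ satisfy Assumption~\ref{ass:class}, and let $\delta\in(0,1)$. There are probability measures $Q_1,Q_2,Q_3$ with disjoint compact supports $S_1,S_2,S_3\subset(0,1)^d$ such that:
\begin{enumerate}
\item[(a)] for $j\in\{1,3\}$, some policy in $\Pi_\G$ agrees with $\one_{S_j}$ on $S_1\cup S_2\cup S_3$;
\item[(b)] $Q_1\pi-2Q_2\pi+Q_3\pi\le1+\delta$ for all $\pi\in\Pi_\G$.
\end{enumerate}
For a network class with continuous activation, the $Q_j$ can be given $C^\infty$ densities.
\end{lemma}
\begin{proof}See Appendix~\ref{app:groups}.\end{proof}

A treatment cost $t$ turns a CATE $f$ into $f-t$. The lemma implies that no single score in $\G$ serves two particular costs well.

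\begin{proposition}[Two costs]\label{prop:costs}
Let $\G$ satisfy Assumption~\ref{ass:class}, and let $\delta\in(0,1)$. There are a mixture $P$ of $Q_1,Q_2,Q_3$ and a continuous $f\colon\R^d\to[-\frac23,1]$ such that
\[
2\Reg_f(g)+3\Reg_{f-1/3}\bigl(g-\tfrac13\bigr)\ \ge\ \tfrac2{13}-\delta\qquad\text{for all }g\in\G .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:costs}.\end{proof}

\textbf{Finite samples and other losses.} Call a possibly randomized learner \emph{cost-equivariant} if subtracting $t$ from all treated outcomes subtracts $t$ from its output. The DR-learner has this property under two conditions. First, $\hat\mu_1$ shifts with the treated outcomes while the other nuisance estimates stay fixed. Second, the final fit shifts with the pseudo-outcomes. With compatible tie-breaking, the latter holds for any loss of the residuals and any penalty that ignores the output bias.

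\begin{corollary}[Cost-equivariant learners]\label{cor:equiv}
Let $\G$ satisfy Assumption~\ref{ass:class}. There are two randomized experiments with $|\tau|\le1$, differing only by a treatment cost of $1/3$, with the following property. At every sample size, every cost-equivariant learner with values in $\G$ has expected regret at least $1/33$ in one of them.
\end{corollary}
\begin{proof}See Appendix~\ref{app:costs}.\end{proof}

\subsection{Prescribed covariate distributions}\label{sec:fixed}

So far, we have chosen $P$ together with $\tau$. We now fix $P$ and choose only the CATE.

\begin{theorem}[Suboptimality for a given population]\label{thm:fixed}
Let $P$ be any distribution under which $X_1$ has no atoms.
\begin{enumerate}
\item[(i)] If $\G$ satisfies Assumption~\ref{ass:class}, some sign-realizable instance $(P,\tau)$ has gap $r=1/(16000\,D^2)$.
\item[(ii)] If $\G$ is a network class with at least two units in its first hidden layer, then for every $\varepsilon\in(0,1)$ some instance $(P,\tau)$ has gap $(1-\varepsilon)\E[\tau_+]>0$.
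\item[(iii)] Let $\G$ be the ReLU network class with $L\ge32$ hidden layers of width $N\ge\max\{243,d\}$. Suppose that, for some $\kappa>0$, we have $P(X_1\in I)\ge\kappa|I|$ for all intervals $I\subset[0,1]$. Then some sign-realizable instance $(P,\tau)$ has gap
\[
r=c\,\kappa\left(\frac{\log N}{\log(NL)}\right)^2,
\]
where $c>0$ is an absolute constant.
\end{enumerate}
In (i) and (iii), the constant in Definition~\ref{def:gap} can be taken to be $10^8r^{-6}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

\textbf{Interpretation.} Part~(i) adds an explicit bound to \cite[Theorem~4.1]{Frauen}, and it holds although the perfect policy is available. In part~(ii), $\E[\tau_+]$ is the value of the perfect policy, so the regret is almost the entire benefit that treatment can offer. Part~(iii) shows that a constant loss does not require unusual covariates. For the uniform distribution on $[0,1]^d$ and $L\le N$, the gap is at least $c/4$, however large the network is.

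\section{Discussion}

We have shown that the worst-case loss from thresholding a best CATE approximation stays above an absolute constant for all architectures.

\textbf{Limitations:} Our results are worst-case statements and do not say how often such instances occur. They concern learners whose output lies in $\G$. In Theorem~\ref{thm:main}, the covariate distribution depends on the architecture and is not explicit. For a prescribed distribution, we obtain an architecture-free absolute loss only for the ReLU networks of Theorem~\ref{thm:fixed}(iii) with depth at most polynomial in the width.

\textbf{Future work:} We leave open whether a constant gap holds for all architectures under uniform covariates. We also leave open the best constant in Theorem~\ref{thm:main}(i), which lies in $[1/33,1/8]$.

\textbf{Conclusion:} Increasing the size of the second-stage network gives no uniform guarantee that its decisions approach the best ones it can express.

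\appendix

\section{Proofs}\label{app:proofs}

\subsection{Network classes satisfy Assumption~\ref{ass:class}}\label{app:networks}

Condition~(i) holds because the output layer is affine. Condition~(iii) is classical for the listed activations \cite[Chapters~8 and~14]{AB}. Each listed activation $\sigma$ satisfies $\sigma(v)-\sigma(0)>0$ if and only if $v>0$. One unit per layer therefore carries the event $\{x_1-c>0\}$ to the output, which gives~(ii).

If the first hidden layer has at least two units, then $\Pi_\G$ also contains the indicator of every \emph{slab} $\{a<x_1<b\}$. Write the slab as $\{|v|<1\}$ with $v$ affine in $x_1$. For ReLU and leaky ReLU, let $\psi(v)=-\sigma(v)-\sigma(-v)$. For sigmoid and tanh, let $\psi(v)=\sigma(v+1)-\sigma(v-1)$. In each case $\psi$ is even and strictly decreasing in $|v|$, so $\psi(v)-\psi(1)$ is positive exactly on the slab. For the step activation, use $\sigma(1+v)+\sigma(1-v)-1$. The later layers carry this sign to the output as before.

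\subsection{Proof of Lemma~\ref{lem:groups}}\label{app:groups}

\begin{proof}
A \emph{subword} of a binary word is obtained by deleting letters. A \emph{run} is a maximal constant stretch, and a \emph{switch} is a pair of adjacent unequal letters.

\textbf{Step 1 (homogeneous points).} Fix $z_1,z_2,\ldots\in(0,1)^d$ with strictly increasing first coordinates. Color each index set $I=\{i_1<\dots<i_n\}$ by
\[
T(I)=\{(\pi(z_{i_1}),\dots,\pi(z_{i_n})):\pi\in\Pi_\G\}\subset\{0,1\}^n .
\]
Ramsey's theorem states that any finite coloring of the $n$-element subsets of an infinite set is constant on the $n$-element subsets of some infinite subset. Applying it repeatedly gives infinite sets $I_1\supset I_2\supset\cdots$ such that $T(I)$ equals a fixed set $T_n$ for all $n$-element $I\subset I_n$. Let $T=\bigcup_nT_n$. It has four properties.
\begin{itemize}
\item $T$ is closed under taking nonempty subwords, because the sets $I_n$ are nested.
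\item $T$ is closed under exchanging $0$ and $1$. Indeed, on a finite set $1-\pi_g=\pi_{b-g}$ for small $b>0$.
\item $T$ contains $0^m1^m$ for every $m$, by Assumption~\ref{ass:class}(ii).
\item Every word in $T$ has at most $2D+1$ runs. A word with $2D+2$ runs contains all words of length $D+1$ as subwords, whereas $\Pi_\G$ has VC dimension at most $D$.
\end{itemize}

\textbf{Step 2 (the capacity).} Let $k$ be the largest integer such that, for every $m$, the set $T$ contains the two words made of $k+1$ runs of length $m$. By Step~1, $1\le k\le2D$. By closure under subwords, $T$ contains every word with at most $k$ switches. By maximality, there is an $m_0$ such that neither word made of $k+2$ runs of length $m_0$ lies in $T$.

Choose an integer $m\ge2(2D+1)m_0/\delta$. Take $3km$ points with indices in $I_{3km}$, and divide them into $3k$ consecutive blocks of $m$ points. Draw $\xi_i$ uniformly from block $i$, independently for $i=1,\dots,3k$.

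Fix $\pi\in\Pi_\G$. Its word on the $3km$ points lies in $T$. The runs shorter than $m_0$ cover at most $(2D+1)m_0$ points. So, with probability at least $1-\delta/2$, no $\xi_i$ lies in such a run. On this event, the sampled word $(\pi(\xi_1),\dots,\pi(\xi_{3k}))$ has at most $k$ switches. Otherwise the full word would have $k+2$ runs of length at least $m_0$ with alternating values, contrary to the choice of $m_0$. The sampled word always has fewer than $3k$ switches, and hence
\begin{equation}\label{eq:switch}
\E\sum_{i=1}^{3k-1}|\pi(\xi_{i+1})-\pi(\xi_i)|\ \le\ k+2k\cdot\frac\delta2=k(1+\delta).
\end{equation}

\textbf{Step 3 (the groups).} Label the blocks in $k$ triples as
\[
123\ \ 321\ \ 123\ \ 321\ \cdots .
\]
Let $S_j$ be the union of the $k$ blocks labeled $j$, and let $Q_j$ be uniform on $S_j$. The indicators of $S_1$ and $S_3$ each switch once inside every triple and never between triples. Their words have $k$ switches, so they lie in $T_{3km}$. This proves~(a).

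If the sampled word reads $b,b',b''$ on a triple, then $b-2b'+b''\le|b-b'|+|b''-b'|$. Sum over the triples and take expectations. By Eq.~\eqref{eq:switch},
\[
k\,(Q_1\pi-2Q_2\pi+Q_3\pi)\le k(1+\delta),
\]
which is~(b).

\textbf{Step 4 (smoothing).} Suppose $\G$ is a network class with continuous activation. Subtract a small positive constant from the two functions that realize~(a). This makes them nonzero at all chosen points without changing their decisions there. Their signs are then constant on small disjoint closed balls around these points, and we may take the balls inside $(0,1)^d$. Convolve each $Q_j$ with the same $C^\infty$ probability density, supported in a ball of that radius around the origin. Property~(a) is preserved. Property~(b) is preserved by averaging, because $\pi(\cdot+v)\in\Pi_\G$ for all $\pi\in\Pi_\G$ and $v\in\R^d$.
\end{proof}

Below, $(a_1,a_2,a_3)$ denotes a continuous function that equals $a_j$ on $S_j$ and takes all its values between $\min_ja_j$ and $\max_ja_j$.

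\subsection{Proofs of Proposition~\ref{prop:costs} and Corollary~\ref{cor:equiv}}\label{app:costs}

\begin{proof}[Proof of Proposition~\ref{prop:costs}]
Take $P=(6Q_1+6Q_2+Q_3)/13$ and $f=(\frac13,-\frac23,1)$. Then
\[
39\,V_f(\pi)=6Q_1\pi-12Q_2\pi+3Q_3\pi,\qquad
39\,V_{f-1/3}(\pi')=-18Q_2\pi'+2Q_3\pi' .
\]
By Lemma~\ref{lem:groups}(a), the two optimal values are at least $6/39$ and $2/39$. For $\pi=\one(g>0)$ and $\pi'=\one(g>\frac13)$, we have $\pi'\le\pi$. Lemma~\ref{lem:groups}(b) therefore gives
\[
2V_f(\pi)+3V_{f-1/3}(\pi')\le\frac{12}{39}\,(Q_1\pi-2Q_2\pi+Q_3\pi)\le\frac{12(1+\delta)}{39}.
\]
The weighted sum of regrets is thus at least $(18-12-12\delta)/39\ge\frac2{13}-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Take $\delta=10^{-3}$. The first experiment realizes $(P,f)$. The second is obtained from it by subtracting $1/3$ from every treated outcome. Under this coupling, the learner outputs $\hat g$ and $\hat g-1/3$. Taking expectations in Proposition~\ref{prop:costs} shows that one of the expected regrets is at least $2/65-\delta/5>1/33$.
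\end{proof}

\subsection{From several costs to one instance}\label{app:transfer}

In Proposition~\ref{prop:costs}, the unfavorable cost may depend on $g$. The next lemma perturbs the CATE so that all near-minimizers make almost the same decisions. One cost is then unfavorable for all of them.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\G$ satisfy Assumption~\ref{ass:class}, let $P$ be arbitrary, and let $\delta\in(0,\frac12]$. Let $f$ be Borel, and let $t_1,\dots,t_M\in\R$ be such that each $f_j=f-t_j$ satisfies $|f_j|\le1$. Then there are $g_0\in\G$ and functions $\tau_j$ with $|\tau_j|\le1$ and $|\tau_j-f_j|\le4\delta$ such that, for all $j$ and all $g\in\G$,
\[
\Reg_{\tau_j}(g)\ \ge\ \Reg_{f_j}(g_0-t_j)-5\delta-128M^2\delta^{-5}\Exc_{\tau_j}(g).
\]
If $f$ and all members of $\G$ are continuous, so are the $\tau_j$.
\end{lemma}

\begin{proof}
Functions outside $L^2(P)$ have infinite excess error, so we ignore them. Put
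\[
\lambda=\frac\delta2,\qquad\beta=\frac{\delta^2}{4M},\qquad\eta=\frac{\lambda\beta^2\delta}{2},
\]
and let $[z]$ denote $z$ clipped to $[-2,2]$. For $g\in\G$ and Borel $u$ with $|u|\le\delta$, define
\[
J(u,g)=\|f+u-g\|^2+(\lambda^{-1}-1)\|u\|^2
=\lambda^{-1}\|u-\lambda(g-f)\|^2+(1-\lambda)\|g-f\|^2 .
\]
The function $u_g=\lambda[g-f]$ is the pointwise projection of $\lambda(g-f)$ onto $[-\delta,\delta]$. Hence
\[
J(u,g)\ge J(u_g,g)+\lambda^{-1}\|u-u_g\|^2 .
\]
Choose $g_1\in\G$ with $J(u_{g_1},g_1)\le\inf_gJ(u_g,g)+\eta$, and put $F=f+u_{g_1}$. For every $g\in\G$,
\begin{equation}\label{eq:pin}
\Exc_F(g)\ \ge\ J(u_{g_1},g)-J(u_{g_1},g_1)\ \ge\ \lambda\bigl\|[g-f]-[g_1-f]\bigr\|^2-\eta .
\end{equation}

Averaging over $s\in[0,\delta]$, we find an $s$ in this interval with
\[
\sum_{j=1}^MP(|g_1-t_j-s|\le\beta)\le\frac{2\beta M}{\delta}=\frac\delta2 .
\]
Consider a point at which $|g_1-t_j-s|>\beta$ and $\one(g>t_j+s)\ne\one(g_1>t_j+s)$. The number $\ell=t_j+s-f$ lies in $[-1,1+\delta]$ at this point. The segment between $g-f$ and $g_1-f$ contains $[\ell-\beta,\ell]$ or $[\ell,\ell+\beta]$, and both intervals lie in $[-2,2]$. So the two clipped values differ by at least $\beta$. Markov's inequality and Eq.~\eqref{eq:pin} give
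\begin{equation}\label{eq:disagree}
P\bigl(\one(g>t_j+s)\ne\one(g_1>t_j+s)\bigr)\le\frac\delta2+\frac{\Exc_F(g)+\eta}{\lambda\beta^2}=\delta+32M^2\delta^{-5}\Exc_F(g).
\end{equation}

Set $g_0=g_1-s$ and $\tau_j=(F-t_j-s)/(1+2\delta)$. Since $|F-t_j-s-f_j|\le2\delta$, we have $|\tau_j|\le1$ and $|\tau_j-f_j|\le4\delta$. The continuity claim follows from the formula for $\tau_j$.

Given $g\in\G$, let $g'=(1+2\delta)g+t_j+s$. By Assumption~\ref{ass:class}(i), $g'\in\G$ and $\Exc_F(g')=(1+2\delta)^2\Exc_{\tau_j}(g)$. Applying Eq.~\eqref{eq:disagree} to $g'$ yields
\[
P(\pi_g\ne\pi_{g_0-t_j})\le\delta+128M^2\delta^{-5}\Exc_{\tau_j}(g).
\]
Finally, two policies differ pointwise by at most $1$, and $|f_j|\le1$. Therefore
\[
\Reg_{\tau_j}(g)\ge\Reg_{f_j}(g)-4\delta\ge\Reg_{f_j}(g_0-t_j)-P(\pi_g\ne\pi_{g_0-t_j})-4\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

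\begin{proof}[Proof of (i)]
Apply Proposition~\ref{prop:costs} and then Lemma~\ref{lem:transfer}, with $\delta=10^{-5}$, $M=2$, and $(t_1,t_2)=(0,\frac13)$. For the resulting $g_0$, some $j$ satisfies $\Reg_{f_j}(g_0-t_j)\ge2/65-\delta$. Since $2/65-6\delta>1/33$, the instance $(P,\tau_j)$ has the required property with $C=512\,\delta^{-5}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Apply Lemma~\ref{lem:groups} with $\delta=0.01$. Let $P=\sum_jp_jQ_j$, where
\[
p_1=0.4,\qquad p_2=0.5975,\qquad p_3=0.0025 .
\]
Put $f=(1,0,0)$, $\tilde f=(1,0,2)$, $u=1/25$, and $c=1/1600$. Consider the CATEs
\[
\tau=f-(1-u),\qquad\tilde\tau=\tilde f-1 .
\]
Both are bounded by $1$ in absolute value, and both are sign-realizable by Lemma~\ref{lem:groups}(a). Suppose that each admits a member of $\G$ with regret and excess error both at most $c$. We derive a contradiction.

\textbf{Step 1 ($\G$ approximates $f$ well).} Let $g$ be such a function for $\tau$, and put $h=g+1-u$. Then $\Exc_f(h)\le c$. By Eq.~\eqref{eq:realizable}, the set $B=S_1\cap\{h\le1-u\}$ has $P(B)\le c/u=1/64$.

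Let $h^*$ be the orthogonal projection of $f$ onto the span of $h$ in $L^2(P)$. Then $h^*\in\G$, so
\[
\|h-h^*\|^2=\|f-h\|^2-\|f-h^*\|^2\le c .
\]
Put $v=\|f-h^*\|$. By orthogonality, $v^2=\E[f(f-h^*)]=\E[\one_{S_1}(1-h^*)]$. On $S_1\setminus B$ we have $1-h^*\le u+|h-h^*|$. Applying the Cauchy--Schwarz inequality on $S_1\setminus B$ and on $B$ gives
\[
v^2\le up_1+\sqrt{p_1c}+\sqrt{P(B)}\,v\le0.032+v/8 .
\]
Hence $v<0.253$.

\textbf{Step 2 (upper bound for $\tilde f$).} Let $\tilde g$ be such a function for $\tilde\tau$, and put $\tilde h=\tilde g+1$. Since $\|\tilde f-f\|=2\sqrt{p_3}=0.1$,
\begin{equation}\label{eq:upper}
\|\tilde f-\tilde h\|^2\le\|\tilde f-h^*\|^2+c\le0.353^2+c<0.126 .
\end{equation}

\textbf{Step 3 (lower bound for $\tilde f$).} By Eq.~\eqref{eq:realizable}, $Q_3(\tilde h\le1)\le c/p_3=1/4$. For $t\in(0,1)$, Lemma~\ref{lem:groups}(b) applied to $\one(\tilde h>t)$ gives
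\[
Q_1(\tilde h\le t)+2Q_2(\tilde h>t)\ \ge\ Q_3(\tilde h>t)-\delta\ \ge\ 0.74 .
\]
Every real $z$ satisfies
\[
(1-z)^2\ge2\int_0^1(1-t)\,\one(z\le t)\,dt,\qquad z^2\ge2\int_0^1t\,\one(z>t)\,dt .
\]
Using these inequalities on $S_1$ and $S_2$, respectively, we obtain
\begin{align*}
\|\tilde f-\tilde h\|^2
&\ge2\int_0^1\bigl[p_1(1-t)\,Q_1(\tilde h\le t)+p_2t\,Q_2(\tilde h>t)\bigr]\,dt\\
&\ge0.74\cdot2\int_0^1\min\{p_1(1-t),\,p_2t/2\}\,dt
=0.74\cdot\frac{p_1p_2}{2p_1+p_2}>0.74\cdot0.171>0.126 .
\end{align*}
This contradicts Eq.~\eqref{eq:upper}. So $(P,\tau)$ or $(P,\tilde\tau)$ has the required property.
\end{proof}

The claims on support, density, and continuity follow from Lemmas~\ref{lem:groups} and~\ref{lem:transfer}.

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
The class has the form $\G=\{a+b\one_B:a,b\in\R,\ B\in\mathcal B\}$ for a family of sets $\mathcal B$.

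\textbf{Upper bound.} Fix an instance. Let $g_B=\E[\tau\mid\one_B]\in\G$ and $s=\sup_{B\in\mathcal B}\|g_B\|^2$. Then $\Exc_\tau(g_B)=s-\|g_B\|^2$. Every $\pi\in\Pi_\G$ is a function of some $\one_B$, so
\[
2V_\tau(\pi)-\E\tau=\E[(2\pi-1)g_B]\le\sqrt s .
\]
Since $|g_B|\le1$, we also have $2V_\tau(\pi_{g_B})-\E\tau=\E|g_B|\ge\|g_B\|^2$. Along a sequence with $\|g_B\|^2\to s$, the excess error tends to zero. The upper limit of the regret along it is at most $(\sqrt s-s)/2\le1/8$.

\textbf{Lower bound.} Take three points with increasing first coordinates and masses $\frac14,\frac12,\frac14$. Give them the effects $1$, $\frac14-\eta$, and $-\frac12$, where $0<\eta<\frac14$. Every member of $\G$ is constant on at least two of the points. Fitting the first, second, or third point separately improves on the best constant by
\[
\tfrac13\bigl(\tfrac34+\tfrac\eta2\bigr)^2,\qquad\tfrac14\eta^2,\qquad\tfrac13\bigl(\tfrac34-\tfrac\eta2\bigr)^2,
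\]
respectively. The first number is strictly the largest, and that split is available in $\G$. So every minimizing sequence converges to the values $1,-\frac23\eta,-\frac23\eta$. Consequently, there is $\eta'>0$ such that every $g$ with $\Exc_\tau(g)<\eta'$ treats only the first point. The class can also treat exactly the first two points, so such a $g$ has regret $r=\frac18-\frac\eta2$. The instance has gap $r$ with constant $r/\eta'$. Let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

We first prove two lemmas under Assumption~\ref{ass:class}. For $m\ge D$, put
\[
\rho_m=\sqrt{\frac{D\log(em/D)}{2m}} .
\]
Then $\rho_m\to0$ as $m\to\infty$, and $\rho_m\le1/4$ for $m\ge40D$.

\begin{lemma}[Labels that cannot be fitted]\label{lem:labels}
Let $m\ge D$, let $B_1,\dots,B_m$ be Borel sets of positive probability, and let $t_1,\dots,t_m\in\R$. There is $\omega\in\{0,1\}^m$ such that
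\[
\frac1m\sum_{i=1}^mP\bigl(\one(g>t_i)\ne\omega_i\mid B_i\bigr)\ \ge\ \frac12-\rho_m\qquad\text{for all }g\in\G .
\]
\end{lemma}

\begin{proof}
The left side depends continuously on the vector $(P(g>t_i\mid B_i))_i\in[0,1]^m$, so we may assume that $\G$ is countable. Draw independent $\xi_i\sim P(\cdot\mid B_i)$, and put $s_i(g)=2\cdot\one(g(\xi_i)>t_i)-1$. By Sauer's lemma, there are at most $(em/D)^D$ vectors $s(g)$. Massart's lemma states that, for $K$ vectors $s\in\{\pm1\}^m$ and independent uniform signs $\epsilon_i$, we have $\E\max_s\sum_i\epsilon_is_i\le\sqrt{2m\log K}$. Both lemmas are in \cite{SSBD}. By Jensen's inequality,
\[
\E_\epsilon\sup_g\sum_i\epsilon_i\,\E_\xi s_i(g)\le\sqrt{2mD\log(em/D)}=2m\rho_m .
\]
Fix signs for which the supremum is at most $2m\rho_m$, and set $\omega_i=(1+\epsilon_i)/2$. The $i$th error probability equals $(1-\epsilon_i\E_\xi s_i(g))/2$, which gives the claim.
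\end{proof}

\begin{lemma}[Nested policies]\label{lem:bands}
Let $M,n\in\N$ with $Mn\ge40D$, and let $\kappa\in(0,1]$. Let $B_{ji}$, for $j\le M$ and $i\le n$, be disjoint Borel sets with $P(B_{ji})\ge\kappa/(Mn)$. Suppose there are policies $\pi_{j,w}\in\Pi_\G$, for $j\le M$ and $w\in\{0,1\}^n$, such that
\[
\pi_{j,w}=w_i\ \text{ on }B_{ji},\qquad\pi_{j,w}\ge\pi_{j+1,w'}\ \text{ for all }j<M\text{ and all }w,w' .
\]
Then some sign-realizable instance $(P,\tau)$ has gap $r=\kappa/(10M^2)$ with constant $10^8r^{-6}$.
\end{lemma}

\begin{proof}
Put $t_j=(j-\frac12)/M$. Apply Lemma~\ref{lem:labels} to the sets $B_{ji}$ with thresholds $t_j$, and obtain labels $\omega_j=(\omega_{ji})_{i\le n}$. Let $\pi_j=\pi_{j,\omega_j}$, $f=M^{-1}\sum_j\pi_j$, and $f_j=f-t_j$. The policies $\pi_j$ decrease in $j$, so
\[
\one(f_j>0)=\pi_j,\qquad\frac1{2M}\le|f_j|\le1 .
\]
For every $g\in\G$, the average error in Lemma~\ref{lem:labels} is at least $1/4$. Hence some $j$ has $P(\one(g>t_j)\ne\pi_j)\ge\kappa/(4M)$. For this $j$, Eq.~\eqref{eq:realizable} gives
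\[
\Reg_{f_j}(g-t_j)\ge\frac\kappa{8M^2}=\frac{5r}4 .
\]
Apply Lemma~\ref{lem:transfer} with $\delta=r/20$, and choose such a $j$ for $g_0$. Then $(P,\tau_j)$ has gap $r$. Since $M^2\le1/(10r)$, its constant is $128M^2\delta^{-5}\le10^8r^{-6}$. Since $4\delta<1/(2M)$, the function $\tau_j$ has the same sign as $f_j$. The instance is therefore sign-realizable.
\end{proof}

\begin{proof}[Proof of (i)]
Let $M=40D$ and $n=\kappa=1$. Choose $-\infty=q_0<q_1<\dots<q_M=\infty$ so that each set $B_{j1}=\{q_{j-1}<x_1\le q_j\}$ has probability $1/M$. Apply Lemma~\ref{lem:bands} with $\pi_{j,1}=\one(x_1>q_{j-1})$ and $\pi_{j,0}=\one(x_1>q_j)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $\theta=\varepsilon/10$ and $\rho=\theta/7$. Choose $m\ge D$ with $\rho_m\le\rho$. Since $X_1$ has no atoms, there are disjoint slabs $B_1,\dots,B_m$ with probabilities $p_j=\theta^{m-j}/2$. Their indicators lie in $\Pi_\G$ by Appendix~\ref{app:networks}.

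Apply Lemma~\ref{lem:labels} with all thresholds zero, and let $\mathcal I=\{j:\omega_j=1\}$. Testing the two constant policies shows that $\frac12-\rho\le|\mathcal I|/m\le\frac12+\rho$. Let $K=1/(\rho p_1)$. Define $f=m-j+1$ on $B_j$ for $j\in\mathcal I$, and $f=-K$ elsewhere. For $j\in\mathcal I$, put $t_j=m-j$ and $f_j=f-t_j$.

The function $f_j$ equals $1$ on $B_j$. Elsewhere, it is positive only on the slabs $B_i$ with $i\in\mathcal I$ and $i<j$. These contribute at most $p_j\sum_{l\ge1}(l+1)\theta^l\le3\theta p_j$ to $\E[(f_j)_+]$. Thus $p_j\le\E[(f_j)_+]\le(1+3\theta)p_j$, and every $\pi\in\Pi_\G$ satisfies
\begin{equation}\label{eq:value}
V_{f_j}(\pi)\le p_j\bigl(P(\pi=1\mid B_j)+3\theta\bigr)-K\,P(\pi=1,\ f=-K).
\end{equation}

We claim that, for every $g\in\G$, some $j\in\mathcal I$ has $V_{f_j}(\pi_{g-t_j})\le4\theta p_j$. Suppose not. Then Eq.~\eqref{eq:value} gives $P(g>t_j\mid B_j)>\theta$ for all $j\in\mathcal I$. Let $j^*=\max\mathcal I$ and $\pi=\one(g>t_{j^*})$. Since $t_{j^*}$ is the smallest threshold, $P(\pi=1\mid B_j)>\theta$ for all $j\in\mathcal I$. Since $V_{f_{j^*}}(\pi)>0$, Eq.~\eqref{eq:value} also gives $P(\pi=1,f=-K)\le1/K$. Hence $P(\pi=1\mid B_i)\le\rho$ for $i\notin\mathcal I$. The average error of $\pi$ on the labels $\omega$ is therefore at most
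\[
\bigl(\tfrac12+\rho\bigr)(1-\theta)+\rho\ \le\ \tfrac12+2\rho-\tfrac\theta2\ <\ \tfrac12-\rho .
\]
This contradicts the choice of $\omega$ and proves the claim.

The policy $\one_{B_j}$ has value $p_j$ under $f_j$. So, for every $g\in\G$, some $j\in\mathcal I$ satisfies
\[
\Reg_{f_j}(g-t_j)\ge(1-4\theta)p_j\ge(1-7\theta)\,\E[(f_j)_+].
\]
Divide $f$ and all $t_j$ by $K+m$. Then $|f_j|\le1$, and the inequality between the outer terms is preserved by Assumption~\ref{ass:class}(i). Apply Lemma~\ref{lem:transfer} and choose such a $j$ for $g_0$. For some finite $C$ and all $g\in\G$,
\[
\Reg_{\tau_j}(g)\ge(1-7\theta)\,\E[(\tau_j)_+]-9\delta-C\Exc_{\tau_j}(g).
\]
Moreover, $\E[(\tau_j)_+]\ge p_1/(K+m)-4\delta$. For small enough $\delta$, we thus have $9\delta\le3\theta\,\E[(\tau_j)_+]$. The instance $(P,\tau_j)$ then has gap $(1-\varepsilon)\E[(\tau_j)_+]>0$.
\end{proof}

\begin{proof}[Proof of (iii)]
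We use two published results.
\begin{itemize}
\item \cite{BHLM}: A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$. Since $d\le N$, our class has $D\le C_1N^2L^2\log(NL)$ for an absolute constant $C_1$.
\item \cite[Theorem~1.1, with $d=1$ and $p=\infty$]{SYZ}: Let $N',L'$ be positive integers, and put $S=N'^2L'^2\log_3(N'+2)$. Every $\Lambda$-Lipschitz function on $[0,1]$ is uniformly within $131\Lambda/S$ of a ReLU network of width at most $81(N'+2)$ with at most $11L'+20$ hidden layers.
\end{itemize}
Take $N'=\lfloor N/81\rfloor-2$, $L'=\lfloor(L-21)/11\rfloor$, and $n=\max\{1,\lfloor S/800\rfloor\}$. Then $N',L'\ge1$, and $n\ge c_1N^2L^2\log N$ for an absolute $c_1>0$. Hence, for an absolute $C_2$,
\[
M:=\lceil40D/n\rceil\le C_2\,\frac{\log(NL)}{\log N}.
\]
Note that $\kappa\le1$. It suffices to verify the hypotheses of Lemma~\ref{lem:bands} with $\kappa/3$ in place of $\kappa$. That lemma then gives the gap $\kappa/(30M^2)$, and the inequality $\Reg_\tau\ge r-10^8r^{-6}\Exc_\tau$ remains true when $r$ is decreased.

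If $n=1$, use the construction of part~(i) with $q_j=j/M$ for $0\le j\le M$. Otherwise, let
\[
I_i=\left[\frac{2i-1}{2n+1},\frac{2i}{2n+1}\right],\qquad i=1,\dots,n .
\]
For $w\in\{0,1\}^n$, define $\psi_w$ on $[0,1]$ by $\psi_w(0)=-1$, $\psi_w(1)=1$, and $\psi_w=2w_i-1$ on $I_i$, with linear interpolation in between. This function is $6n$-Lipschitz. Since $786n/S<1$, there is a network $\phi_w$ of the size stated above with $|\phi_w-\psi_w|<1$ on $[0,1]$. Put
\[
g_{j,w}(x)=\phi_w\bigl((Mx_1-j+1)_+-(Mx_1-j)_+\bigr).
\]
This network has width at most $N$ and at most $11L'+21\le L$ hidden layers. We can pad it with unused units and with layers computing $v=v_+-(-v)_+$, so $g_{j,w}\in\G$.

The policy $\pi_{j,w}=\one(g_{j,w}>0)$ equals $0$ for $x_1\le(j-1)/M$ and $1$ for $x_1\ge j/M$. This gives the required nesting. It equals $w_i$ on $B_{ji}=\{x:Mx_1-j+1\in I_i\}$. These sets are disjoint, and
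\[
P(B_{ji})\ge\frac{\kappa}{M(2n+1)}\ge\frac{\kappa}{3Mn}.\qedhere
\]
\end{proof}

\end{document}
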